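# Discrete Convexity under Perturbation: How Small Can the Neighborhood Be?

Claude

*Autonomous unpublished manuscript*

Ui attached a notion of discrete convexity to each locality $\mathcal D\subseteq\{-1,0,1\}^n$. We call $\mathcal D$ stable if some real-valued function on $\mathbb Z^n$ keeps this convexity whenever a linear function and a uniformly small function are added to it. The locality of L$^\natural$-convexity, with $2^{n+1}-2$ directions, is stable, and fewer directions never suffice for a quadratic or a submodular function. We show that it is nevertheless not the smallest: for all sufficiently large $n$, there is a stable locality with at most $1.99^n$ directions. Every stable locality has more than $1.25^n$ directions, and one of them moves more than $n/2$ coordinates. For $n\ge100$, we construct a second stable locality in which no direction moves more than $4\lceil n/7\rceil$ coordinates.

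*Key words:* discrete optimization, local optimality, perturbation, L$^\natural$-convex function, potential game, triangulation

## 1. Introduction

A discrete analogue of convexity comes with a neighborhood in which local optimality certifies global optimality. In $n$ variables, the neighborhood has $2n$ points for separable convex functions and $n^2+n$ points for M$^\natural$-convex functions [9]. It has $2^{n+1}-2$ points for L$^\natural$-convex and multimodular functions [9, 10]. It has $3^n-1$ points for integrally convex functions [4], which include the more recent midpoint convex classes [8, 15]. Ui [16] started from an arbitrary set $\mathcal D$ of directions and defined $\mathcal D$-convex functions, for which these directions suffice. The two classes with small neighborhoods are closed under adding linear functions, but they are fragile. For instance, M$^\natural$-convex set functions in three or more variables form a null set [7]. In contrast, a suitable L$^\natural$-convex function withstands every linear perturbation together with every sufficiently small error in its values.

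This paper asks how small $\mathcal D$ can be if some real-valued $\mathcal D$-convex function is to withstand both kinds of perturbation. The natural guess is $2^{n+1}-2$. This is Voronoi's count of the neighbors of a lattice point under a generic positive definite form [2], and it is the correct answer for quadratic functions and for submodular functions. We show that the guess is wrong by an exponential factor: $1.99^n$ directions suffice when $n$ is large. We also show that more than $1.25^n$ directions are necessary. If $\mathcal D$ is instead measured by the number of coordinates that move at once, more than $n/2$ are necessary, and $4\lceil n/7\rceil$ suffice for $n\ge100$. We do not determine the exact constant for either measure.

The link between neighborhoods that are exact for all linear objectives and adjacency on polyhedra is classical; see Savage [13]. Linear perturbations were used to characterize particular classes by Gul and Stacchetti [5] and by Murota and Shioura [11], and they underlie the demand types of Baldwin and Klemperer [1]. We know of no earlier work that minimizes the number of directions over generic functions. Our constructions borrow two ideas from triangulations. One is the decomposition of the 3-cube into five tetrahedra, which has no long diagonal. The other is to cut a large cube into products of simplices and then refine these products, as Orden and Santos [12] do to reduce the number of simplices.

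## 2. Results

We follow the notation of [16]. Let $N=\{1,\dots,n\}$, let $\chi_S$ be the characteristic vector of $S\subseteq N$, and write $\chi_i=\chi_{\{i\}}$. A *locality* is a set $\mathcal D\subseteq\{-1,0,1\}^N\setminus\{\mathbf 0\}$ with $\mathcal D=-\mathcal D$ that contains every $\chi_i$. Its *width* is $\max_{d\in\mathcal D}\|d\|_1$. For $x,y\in\mathbb Z^N$, put
$$\mathcal D(x)=x+\mathcal D,\qquad \mathcal R(x,y)=\{z\in\mathbb Z^N: x\wedge y\le z\le x\vee y\},$$
where $\wedge$ and $\vee$ are the componentwise minimum and maximum.

A function $f:\mathbb Z^N\to\mathbb R$ is *$\mathcal D$-convex* if, whenever $x\ne y$,
$$f(x)+f(y)\ge\min_{x'\in\mathcal D(x)\cap\mathcal R(x,y)}f(x')+\min_{y'\in\mathcal D(y)\cap\mathcal R(x,y)}f(y').\tag{1}$$
It is *semistrictly quasi $\mathcal D$-convex* if, whenever $f(x)\neq f(y)$, one of the two minima in (1) is less than $\max\{f(x),f(y)\}$. The first property implies the second. The second implies that $x$ is a global minimizer as soon as $f(x)\le f(y)$ for all $y\in\mathcal D(x)$ [16, Proposition 1].

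We say that $f$ is *stably $\mathcal D$-convex* if there is $\varepsilon>0$ such that $f+p+g$ is $\mathcal D$-convex for every linear function $p$ and every function $g:\mathbb Z^N\to[-\varepsilon,\varepsilon]$. If $f+p+g$ is only required to be semistrictly quasi $\mathcal D$-convex, we say that $f$ is *stably quasi $\mathcal D$-convex*. A locality $\mathcal D$ is *stable* if a stably $\mathcal D$-convex function exists. We exclude the value $+\infty$, since a function with a one-point domain would serve every locality.

Our lower bounds need only the weaker notion, and our constructions achieve the stronger one. We begin with a necessary condition.

**Lemma 1.** *Let $f$ be stably quasi $\mathcal D$-convex and let $p$ be linear. If distinct points $x$ and $y$ both minimize $f+p$ over $\mathcal R(x,y)$, then $y-x\in\mathcal D$.*

*Proof.* Let $g(y)=-\varepsilon$, $g(x)=-\varepsilon/2$, and $g=0$ elsewhere. Then $h=f+p+g$ satisfies $h(y)<h(x)<h(z)$ for every other $z\in\mathcal R(x,y)$. By semistrict quasi $\mathcal D$-convexity, some point of $(\mathcal D(x)\cup\mathcal D(y))\cap\mathcal R(x,y)$ has value less than $h(x)$. That point must be $y$. Since $y\notin\mathcal D(y)$, we get $y\in\mathcal D(x)$. ∎

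**Proposition 2.** *If a stably quasi $\mathcal D$-convex function exists, then the width of $\mathcal D$ exceeds $n/2$, and $|\mathcal D|>(5/4)^n$.*

*Proof.* Let $f$ be such a function and let $T\subseteq N$ be nonempty. Among the probability distributions on $\mathcal R(\mathbf 0,\chi_T)$ with mean $\chi_T/2$, let $\mu$ minimize the expectation of $f$. By linear programming duality, there is a linear $p$ such that every point in the support of $\mu$ minimizes $f+p$ over $\mathcal R(\mathbf 0,\chi_T)$.

Two independent samples from $\mu$ have expected $\ell_1$-distance $|T|/2$, and they coincide with positive probability. Hence two points of the support are at distance greater than $|T|/2$. By Lemma 1, some $d\in\mathcal D$ has a support $S$ satisfying
$$S\subseteq T,\qquad |T|<2|S|.\tag{2}$$
Taking $T=N$ gives the bound on the width.

Now let $T$ contain each element of $N$ independently with probability $2/5$. For a fixed nonempty $S$, condition (2) requires $S\subseteq T$ and $|T\setminus S|\le|S|-1$. Its probability is therefore at most
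$$(2/5)^{|S|}\,2^{|S|-1}\,\mathbb E\,2^{-|T\setminus S|}=\tfrac12(4/5)^n .$$
The vectors of $\mathcal D$ have at most $|\mathcal D|/2$ different supports, and every nonempty $T$ satisfies (2) for one of them. Thus $\frac14|\mathcal D|(4/5)^n\ge1-(3/5)^n\ge2/5$, which gives the second claim. ∎

The next two lemmas are our tools for proving stability.

**Lemma 3.** *Let $f:\mathbb Z^N\to\mathbb R$ and $\gamma>0$. Suppose that, for all $x,y$ with $y-x\notin\mathcal D\cup\{\mathbf 0\}$, there are random points $Z\in\mathcal D(x)\cap\mathcal R(x,y)$ and $Z'\in\mathcal D(y)\cap\mathcal R(x,y)$ such that*
$$\mathbb E[Z+Z']=x+y,\qquad \mathbb E[f(Z)+f(Z')]\le f(x)+f(y)-\gamma.\tag{3}$$
*Then $f$ is stably $\mathcal D$-convex.*

*Proof.* Let $h=f+p+g$ with $p$ linear and $|g|\le\gamma/4$. If $y-x\in\mathcal D$, then (1) holds for $h$ with $x'=y$ and $y'=x$. For any other $x\ne y$, (3) gives $\mathbb Eh(Z)+\mathbb Eh(Z')\le h(x)+h(y)$. Each minimum in (1) is at most the corresponding expectation. ∎

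For $B\subseteq N$, define
$$q_B(x)=\sum_{i\in B}x(i)^2+\sum_{i,j\in B,\ i<j}(x(i)-x(j))^2 .$$

**Lemma 4.** *Suppose that $y-x$ does not agree on $B$ with any vector $\pm\chi_T$, where $T\subseteq B$ may be empty. Then there is $d=\pm\chi_S$, with $\emptyset\ne S\subseteq B$, such that $x+d,\,y-d\in\mathcal R(x,y)$ and*
$$q_B(x+d)+q_B(y-d)\le q_B(x)+q_B(y)-2 .$$

*Proof.* By symmetry between $x$ and $y$, we may assume that $S=\{i\in B:y(i)>x(i)\}$ is nonempty. Put $d=\chi_S$ and $u=y-x-d$. Then $x+d,\,y-d\in\mathcal R(x,y)$. The integer vector $u$ is nonnegative on $S$, nonpositive on $B\setminus S$, and not identically zero on $B$. Consequently,
$$q_B(x)+q_B(y)-q_B(x+d)-q_B(y-d)=2\sum_{i\in S}u(i)+2\sum_{i\in S,\ j\in B\setminus S}(u(i)-u(j))\ge2 .\qquad∎$$

We come to our main result. The idea is to divide the coordinates into blocks and to assign each block a phase, which changes sign when half of the block moves. Most subsets of $N$ contain about half of each block, so a typical move nearly reverses the sign of a cubic form in the phases. The form then has a small average over the two endpoints of the move. We choose a form that has a lower average over suitable intermediate points, wherever the move starts. Typical moves thereby become unnecessary.

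**Proposition 5.** *For all sufficiently large $n$, there is a stable locality $\mathcal D_*$ with $|\mathcal D_*|\le1.99^n$.*

*Proof.* Put $r=10^5+1$, assume $n\ge3r$, and let $a=\lfloor n/(3r)\rfloor$. Partition $N$ into blocks $N_0,\dots,N_{2r}$ of sizes
$$n_0=n-2ra\ge ra,\qquad n_1=\dots=n_{2r}=a .$$
Let $J=\{1,\dots,r\}$ and $K=\{r+1,\dots,2r\}$. For a complex vector $u=(u_0,\dots,u_{2r})$, write $\|u\|_J=(r^{-1}\sum_{j\in J}|u_j|^2)^{1/2}$, and define $\|u\|_K$ likewise.

*Step 1: the locality.* Call a vector $d$ *aligned* if $d=\sum_b\sigma_b\chi_{T_b}$ with $T_b\subseteq N_b$ and $\sigma_b\in\{-1,1\}$. For such a vector, put
$$\eta_b=\sigma_b\,\pi\Big(\frac{|T_b|}{n_b}-\frac12\Big)\in\Big[-\frac\pi2,\frac\pi2\Big],\qquad \Delta(d)=\eta_0^2+\|\eta\|_J^2+\|\eta\|_K^2 .$$
The value $\Delta(d)$ does not depend on the signs chosen for empty $T_b$. Define
$$\mathcal D_*=\{d\neq\mathbf 0:\ d\text{ is aligned and }\Delta(d)>3/40\}.$$
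An aligned vector supported in one block has $\Delta\ge\pi^2/4$. So $\mathcal D_*$ contains all nonzero vectors of this kind, and it is a locality.

Hoeffding's inequality [6] gives $\binom mt\le2^m\exp(-2m(t/m-1/2)^2)$. Also, $\sum_bn_b\eta_b^2\ge ra\,\Delta(d)$. There are at most $(2n+2)^{2r+1}$ choices for the signs $\sigma_b$ and the sizes $|T_b|$. Hence
$$|\mathcal D_*|\le(2n+2)^{2r+1}\,2^n\exp\Big(-\frac{3ra}{20\pi^2}\Big).$$
Since $r$ is fixed, $3ra>n-3r$, and $2\exp(-1/(20\pi^2))<1.9899$, this is at most $1.99^n$ for large $n$.

*Step 2: the function.* Write $\iota=\sqrt{-1}$ and $\omega=e^{2\pi\iota/r}$. As $r$ is odd, each of the $J\times K$ matrices $(\omega^{jk})$ and $(\omega^{2jk})$ is $\sqrt r$ times a unitary matrix. In particular, the cubic form
$$\Phi(u)=r^{-3/2}\,u_0\sum_{j\in J}\sum_{k\in K}\omega^{jk}u_ju_k$$
satisfies
$$|\Phi(u)|\le|u_0|\,\|u\|_J\,\|u\|_K.\tag{4}$$
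Define
$$s_b(x)=\exp\Big(\frac{2\pi\iota}{n_b}\sum_{i\in N_b}x(i)\Big),\qquad \varphi(x)=\operatorname{Re}\Phi(s(x)),\qquad f=3\sum_{b=0}^{2r}q_{N_b}+\varphi .$$
By (4), $|\varphi|\le1$. We verify the hypothesis of Lemma 3 with $\gamma=0.008$.

Let $y-x\notin\mathcal D_*\cup\{\mathbf 0\}$. If $y-x$ is not aligned, Lemma 4 applies to some block and gives a vector $d\in\mathcal D_*$. Then $Z=x+d$ and $Z'=y-d$ satisfy (3), even with $\gamma=3\cdot2-4=2$. It remains to treat the case
$$y-x=\sum_b\sigma_b\chi_{T_b},\qquad \Delta=\Delta(y-x)\le3/40 .$$
From now on, $\eta$ refers to this vector.

*Step 3: the endpoints.* For $\xi=(\xi_0,\dots,\xi_{2r})\in\{-1,1\}^{2r+1}$, let $z_\xi\in\mathcal R(x,y)$ agree with $y$ on the blocks with $\xi_b=1$ and with $x$ on the other blocks. Put $w_b=-s_b(x)e^{\iota\eta_b}$. Then $s_b(x)=-w_be^{-\iota\eta_b}$ and $s_b(y)=w_be^{\iota\eta_b}$, so
$$s_b(z_\xi)=w_b(\xi_b\cos\eta_b+\iota\sin\eta_b).$$
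Substituting this into $\Phi$, we can write
$$\varphi(z_\xi)=P_0+P_1(\xi)+P_2(\xi)+P_3(\xi),$$
where $P_l$ is a real homogeneous polynomial of degree $l$. The only monomials in $P_2$ are $\xi_j\xi_k$, $\xi_0\xi_j$, and $\xi_0\xi_k$, with $j\in J$ and $k\in K$.

The points $y$ and $x$ correspond to $\xi=\pm(1,\dots,1)$. Hence $(\varphi(x)+\varphi(y))/2=P_0+P_2(1,\dots,1)$. The last term is a sum of three values $\operatorname{Re}\Phi(u)$. In each of them, $u_b=\iota w_b\sin\eta_b$ on one of the sets $\{0\},J,K$, and $u_b=w_b\cos\eta_b$ on the other two. By (4),
$$|P_2(1,\dots,1)|\le|\eta_0|+\|\eta\|_J+\|\eta\|_K\le\sqrt{3\Delta}<0.4744 .$$
Therefore
$$\frac{\varphi(x)+\varphi(y)}2\ge P_0-0.4744.\tag{5}$$

*Step 4: the intermediate points.* Put
$$W_{jk}=\omega^{jk}w_0w_jw_k,\qquad Y_j=r^{-1/2}\sum_{k\in K}\xi_k\cos\eta_k\,\operatorname{Re}W_{jk}.$$
With this notation,
$$P_3(\xi)=\frac{\xi_0\cos\eta_0}{r}\sum_{j\in J}\xi_j\cos\eta_j\;Y_j .$$
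Choose $\xi_0$ and the $\xi_k$, $k\in K$, independently and uniformly. For $j\in J$, let $\tau_j$ be the sign of $Y_j$, with $\tau_j=\xi_{2r}$ if $Y_j=0$, and set $\xi_j=-\xi_0\tau_j$.

Each $\tau_j$ is an odd function of $(\xi_k)_{k\in K}$ and is independent of $\xi_0$. Hence every $\xi_b$ and every monomial of $P_2$ has mean zero. It follows that
$$\mathbb E\,\varphi(z_\xi)=P_0-\frac{\cos\eta_0}{r}\sum_{j\in J}\cos\eta_j\;\mathbb E|Y_j|.\tag{6}$$

To estimate $\mathbb E|Y_j|$, define
$$\kappa=\Big(\frac1r\sum_{k\in K}\cos^2\eta_k\Big)^{1/2},\qquad e_j=\frac1r\sum_{k\in K}W_{jk}^2\cos^2\eta_k .$$
Then $\kappa\ge(1-\|\eta\|_K^2)^{1/2}>0.96$. Since $|W_{jk}|=1$, we have $\mathbb EY_j^2=(\kappa^2+\operatorname{Re}e_j)/2$. The unitarity of $r^{-1/2}(\omega^{2jk})$ gives
$$\sum_{j\in J}|e_j|^2=\frac1r\sum_{k\in K}\cos^4\eta_k\le1,\qquad\text{and so}\qquad \frac1r\sum_{j\in J}|e_j|\le r^{-1/2}.$$

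Szarek's form of the Khinchin inequality [14] states that $\mathbb E|Y|\ge(\mathbb EY^2/2)^{1/2}$ for every real linear combination $Y$ of independent uniform signs. Thus
$$\mathbb E|Y_j|\ge\frac12\sqrt{\kappa^2+\operatorname{Re}e_j}\ge\frac12\Big(\kappa-\frac{|e_j|}\kappa\Big).$$
From $\cos t\ge1-t^2/2$, we also obtain
$$\cos\eta_0\ge(1-\eta_0^2)^{1/2},\qquad \frac1r\sum_{j\in J}\cos\eta_j\ge(1-\|\eta\|_J^2)^{1/2}.$$
All the cosines lie in $[0,1]$, and $(1-\eta_0^2)(1-\|\eta\|_J^2)(1-\|\eta\|_K^2)\ge1-\Delta$. So the quantity subtracted in (6) is at least
$$\frac12\sqrt{1-\Delta}-\frac1{2\kappa\sqrt r}>0.4808-0.0017=0.4791 .$$
Together with (5), this gives
$$\mathbb E\,\varphi(z_\xi)\le\frac{\varphi(x)+\varphi(y)}2-0.0047.\tag{7}$$

*Step 5: staying in the neighborhoods.* Let $A$ be the event that each sign occurs at least $r/4$ times among the $\xi_k$, $k\in K$. By Chebyshev's inequality, $A$ fails with probability at most $4/r$. Let $Z$ be distributed as $z_\xi$ conditioned on $A$. Since $|\varphi|\le1$, the conditioning changes the left side of (7) by at most $8/r<0.0001$.

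The event $A$ is independent of $\xi_0$ and is invariant under reversing all $\xi_k$, $k\in K$. Hence each $\xi_b$ remains uniform after conditioning. It follows that
$$2\,\mathbb EZ=x+y,\qquad 2\,\mathbb E\,q_{N_b}(Z)=q_{N_b}(x)+q_{N_b}(y)\quad(0\le b\le2r).$$
Thus (3) holds with $Z'=Z$ and $\gamma=0.008$.

Finally, $Z-x$ and $y-Z$ are aligned, and each vanishes on at least $r/4$ of the blocks indexed by $K$. Therefore $\Delta(Z-x)$ and $\Delta(y-Z)$ are at least $\pi^2/16>3/40$. In particular, neither vector equals $y-x$, and so neither is zero. This shows that $Z\in\mathcal D_*(x)\cap\mathcal D_*(y)\cap\mathcal R(x,y)$, and Lemma 3 applies. ∎

We have not optimized the constants, and the proof requires a very large $n$.

The proof yields a whole class of functions. For each pair $x,y$, fix the random points $Z,Z'$ chosen above. The functions satisfying (3) with $\gamma=0$ form a convex cone of $\mathcal D_*$-convex functions. This cone contains every separable convex function and every function within uniform distance $0.002$ of $f$. Like the L$^\natural$-convex functions, it is closed under addition.

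## 3. Examples

### 3.1. L$^\natural$-convex, submodular, and quadratic functions

The four localities studied in [16] are
$$\mathcal D_C=\{\pm\chi_i:i\in N\},\qquad \mathcal D_M=\mathcal D_C\cup\{\chi_i-\chi_j:i\ne j\},$$
$$\mathcal D_L=\{\pm\chi_S:\emptyset\ne S\subseteq N\},\qquad \mathcal D_A=\{-1,0,1\}^N\setminus\{\mathbf 0\}.$$
By Proposition 2, $\mathcal D_C$ is not stable for $n\ge2$, and $\mathcal D_M$ is not stable for $n\ge4$. By Lemmas 3 and 4, the quadratic submodular function $q_N$ is stably $\mathcal D_L$-convex. So $\mathcal D_L$ and $\mathcal D_A$ are stable.

Within the quadratic class and the submodular class, $\mathcal D_L$ has the least possible size. The proof combines Lemma 1 with two classical arguments, the symmetry behind Voronoi's count [2] and Edmonds' greedy construction (see [9]).

**Proposition 6.** *Let $f$ be a polynomial of degree at most two or a submodular function. If $f$ is stably quasi $\mathcal D$-convex, then $|\mathcal D|\ge2^{n+1}-2$.*

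*Proof.* It suffices to show that every nonempty $T\subseteq N$ is the support of a vector in $\mathcal D$.

In the quadratic case, choose a linear $p$ so that the gradient of $f+p$ vanishes at $\chi_T/2$. Then $f+p$ is invariant under $z\mapsto\chi_T-z$. If $x$ minimizes it over $\mathcal R(\mathbf 0,\chi_T)$, so does $\chi_T-x$. By Lemma 1, $\mathcal D$ contains $\chi_T-2x$, whose support is $T$.

In the submodular case, write $T=\{i_1,\dots,i_t\}$ and $T_l=\{i_1,\dots,i_l\}$. Choose a linear $p$ with $p(\chi_{i_l})=f(\chi_{T_{l-1}})-f(\chi_{T_l})$. For $S\subseteq T$, submodularity gives
$$f(\chi_S)-f(\mathbf 0)=\sum_{l:\,i_l\in S}\big(f(\chi_{S\cap T_l})-f(\chi_{S\cap T_{l-1}})\big)\ge-p(\chi_S),$$
with equality for $S=\emptyset$ and $S=T$. By Lemma 1, $\chi_T\in\mathcal D$. ∎

### 3.2. Localities of small width and potential games

Both $\mathcal D_L$ and $\mathcal D_A$ have width $n$. The next example comes asymptotically within a factor $8/7$ of the lower bound in Proposition 2.

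**Proposition 7.** *Let $n\ge100$ and $m=\lceil n/7\rceil$. Then the locality*
$$\mathcal D_W=\{d\in\{-1,0,1\}^N:1\le\|d\|_1\le4m\}$$
*is stable.*

*Proof.* Let $C\subseteq\{0,1\}^7$ be the simplex code. Its eight words list the values of the linear forms on $\mathbb F_2^3$ at the seven nonzero points. Distinct words differ in exactly four places, and any two coordinates of a uniformly random word are independent and uniform. Define $\psi$ on $\{0,1\}^7$ by
$$\psi(v)=\begin{cases}0&\text{if }v\in C,\\1&\text{if }v\notin C\text{ and }\|v\|_1\text{ is even},\\3&\text{if }\|v\|_1\text{ is odd}.\end{cases}$$
Divide $N$ into $m$ groups of at most seven coordinates. Let $x_G$ be the restriction of $x$ to a group $G$, reduced modulo 2 and padded with zeros if $|G|<7$. We apply Lemma 3, with $\gamma=1$, to
$$f(x)=4\sum_{i\in N}x(i)^2+\sum_G\psi(x_G).$$

Suppose first that $|y(i)-x(i)|\ge2$ for some $i$. Obtain $Z$ and $Z'$ by moving $x$ and $y$ one step toward each other in coordinate $i$. The quadratic terms fall by at least 8 in total, and the other terms rise by at most 6. So (3) holds.

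Suppose next that $y-x\in\{-1,0,1\}^N$ and $\|y-x\|_1>4m$. Then $x$ and $y$ differ in $t\ge5$ coordinates of some group $G$. Let $F$ be the smallest subcube of $\{0,1\}^7$ containing $x_G$ and $y_G$. We choose a random point $V\in F$ as follows.

- If $t$ is 5 or 7, let $V$ be uniform on the points of $F$ of even weight. Then $\psi(V)\le1$, while one of $\psi(x_G),\psi(y_G)$ equals 3.
- If $t=6$, let $V$ be uniform on $F\cap C$. Then $\psi(V)=0$, while $x_G$ and $y_G$ do not both lie in $C$.

In both cases, each free coordinate of $V$ is uniform, and
$$2\,\mathbb E\psi(V)\le\psi(x_G)+\psi(y_G)-1.$$

Split the remaining groups into two families of at most $m/2$ groups each. Let $Z\in\mathcal R(x,y)$ satisfy $Z_G=V$ and agree with $x$ on one family and with $y$ on the other, the assignment being decided by a fair coin. Then (3) holds with $Z'=Z$.

Both $\|Z-x\|_1$ and $\|y-Z\|_1$ are at most $7m/2+7\le4m$. Their sum exceeds $4m$, so both are positive. Hence $Z\in\mathcal D_W(x)\cap\mathcal D_W(y)$, as required. ∎

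Ui [16] applied the locality $\mathcal D_C$ to deviations by single players in potential games. Width corresponds in the same way to the size of a deviating coalition. Consider $n\ge100$ players who choose integers and receive the common payoff $-(f+p+g)$, where $f$ is the function just constructed, $p$ is linear, and $|g|\le1/4$. A strategy profile maximizes this payoff whenever no coalition of at most $4\lceil n/7\rceil$ players gains by changing its members' strategies by one unit.

Coalitions of at most half the players can never give such a guarantee in games with two strategies per player. Take any $f$ on $\{0,1\}^N$. The proofs of Proposition 2 and Lemma 1, with $T=N$, produce a linear $p$ and an arbitrarily small $g$ for which the best and second best profiles are unique and differ in more than $n/2$ coordinates. At the second best profile, every deviation by at most $n/2$ players is a strict loss.

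### 3.3. Triangulations of the cube

A triangulation of $[0,1]^N$ with vertex set $\{0,1\}^N$ is *regular* if its simplices are the projections of the lower faces obtained by lifting the vertices to suitable heights [3]. The standard example is Freudenthal's triangulation, induced by $q_N$. Its edge vectors form $\mathcal D_L$, and they include the long diagonal.

**Proposition 8.** *For all sufficiently large $n$, the $n$-cube has a regular triangulation with at most $1.99^n$ distinct edge vectors. For $n\ge100$, it has a regular triangulation in which the endpoints of every edge differ in at most $4\lceil n/7\rceil$ coordinates.*

*Proof.* Let $f$ be stably $\mathcal D$-convex with constant $\varepsilon$. Generic heights induce a triangulation, so we can choose $g$ with $|g|\le\varepsilon/2$ such that $f+g$ induces one on the cube. The function $f+g$ is still stably $\mathcal D$-convex. If $[x,y]$ is an edge, then $x$ and $y$ minimize $f+g+p$ over $\{0,1\}^N$ for some linear $p$. By Lemma 1, $y-x\in\mathcal D$. Taking $\mathcal D=\mathcal D_*$ and $\mathcal D=\mathcal D_W$ gives the two statements. ∎

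In the terminology of [1], the same argument shows that, for large $n$, a nonempty open set of valuations on $\{0,1\}^N$ belongs to a single demand type with at most $1.99^n$ vectors.
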